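# One Seed for All Datasets: Subquadratic Lower Bounds on the Log Marginal Likelihood of Noisy Squared Exponential and Matérn Regression in Dimension $n^{o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a lower bound on the log marginal likelihood of Gaussian process regression with a squared exponential, Matérn or rational quadratic kernel, for $n$ points in $\mathbb R^d$ and noise-to-signal ratio at least $\lambda$. The construction uses a random seed that is drawn once, before any data are seen. With high probability, the resulting deterministic function is a valid lower bound for all inputs, targets and hyperparameters simultaneously. Its slack is at most $\varepsilon$ times the sum of $n$ and the quadratic term of the likelihood. With exact arithmetic and fast matrix multiplication, it takes $n^{1.69}\,\mathrm{poly}(d,1/\varepsilon,1/\lambda)$ operations to evaluate. This is subquadratic when $d$, $1/\varepsilon$ and $1/\lambda$ are $n^{o(1)}$. No assumption is made on the spread of the inputs or on the spectrum of the kernel matrix. The main step is a spectral approximation of the kernel matrix that remains accurate when the inputs are chosen with knowledge of the seed.

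## 1 Introduction

On large datasets, the hyperparameters of a Gaussian process are chosen by maximising an approximation to the log marginal likelihood (LML). Such an approximation should 1) stay below the LML wherever the optimiser goes, 2) be close to the LML, and 3) be cheap to evaluate. The first property prevents the optimiser from profiting from approximation error.

The conjugate gradient lower bound (CGLB) of Artemev, Burt and van der Wilk (2021) has the first property. Its cost is at least quadratic in $n$, and its log-determinant term can be loose by a multiple of $n$. Methods based on random probe vectors can be more accurate, but they also take quadratic time. If their probes are frozen to make the objective deterministic, a flexible model can exploit them. Section 3.5 gives an example of each failure.

We obtain all three properties together, with accuracy measured per observation. The result covers squared exponential, Matérn and rational quadratic kernels. It is subquadratic when the dimension, the inverse accuracy and the signal-to-noise ratio are $n^{o(1)}$.

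Our main contribution is the order of the quantifiers: **one seed works for every dataset and every hyperparameter setting above the noise floor**. This includes inputs produced by a neural network that was trained against the bound. Fixing a good seed therefore gives a deterministic algorithm that is always correct. The generic way to obtain such a guarantee is to repeat a randomised algorithm about once per bit of input and take a median (Adleman, 1978). That multiplies the cost by at least $n$, so it cannot give a subquadratic method.

We write the kernel as a product of many low-rank factors and sweep through them. At each step, about $\sqrt n$ deterministically chosen inducing points split off a residual of small norm. The factors that remain are sketched to dimension about $\sqrt n$. The approximation can have full rank, yet it is applied to a vector using products of thin matrices. To prove uniformity, we group singular values into blocks. A block of rank $k$ has a description whose length is proportional to $k$, and the sketch fails on it with probability exponentially small in $k$.

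The result is asymptotic, and its polynomial factors are large. We do not give an explicit good seed or an efficient test for one. Unlike CGLB, the bound is not differentiable in the hyperparameters.

## 2 Background

We first fix the model, then review existing bounds and randomised methods, and finally set out our conventions.

### 2.1 Gaussian Process Regression

We observe inputs $X=(x_1,\dots,x_n)$ in $\mathbb R^d$ and targets $y\in\mathbb R^n$. Let $K_{ij}=\kappa(\|x_i-x_j\|)$. Throughout, $\kappa$ is the squared exponential function $e^{-t^2/2}$, or a Matérn or rational quadratic function with a fixed shape parameter, normalised so that $\kappa(0)=1$. The model is $y\sim\mathcal N(0,\sigma_f^2K+\sigma^2I)$.

Our statements hold for all $X$. Lengthscales can therefore be absorbed into $X$, as can any learned feature map with $d$ outputs (Wilson et al., 2016). Dividing $y$ by $\sigma_f$ and $\sigma^2$ by $\sigma_f^2$ shifts the LML by a known amount and preserves its quadratic term. In the proofs we take $\sigma_f=1$, so that

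$$
\log p(y)=-\tfrac n2\log2\pi-\tfrac12\,y^\top(K+\sigma^2I)^{-1}y-\tfrac12\log|K+\sigma^2I|. \tag{1}
$$

### 2.2 Lower Bounds from Inducing Points

The variational bound of Titsias (2009) uses a Nyström approximation $Q\preceq K$ built from $m$ inducing points. It is accurate when the eigenvalues of $K$ decay quickly (Burt et al., 2020). CGLB treats the quadratic term with conjugate gradients and uses

$$
\log|K+\sigma^2I|\le\log|Q+\sigma^2I|+n\log\Big(1+\frac{\operatorname{tr}(K-Q)}{n\sigma^2}\Big). \tag{2}
$$

Each evaluation needs at least one product with $K$.

### 2.3 Randomised Methods

Iterative methods estimate the log-determinant with Hutchinson's (1989) estimator and a preconditioner (Gardner et al., 2018; Wenger et al., 2022; Cortinovis and Toni, 2026). Buser et al. (2026) control such estimates uniformly over a hyperparameter set by a covering argument. Lemma 7 applies the same idea to the set of all inputs. These methods need products with $K$, which take quadratic time if done directly.

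Dereziński, Musco and Yang (2025) solve a system in $K+\sigma^2I$ in $\tilde O(n^2+d_{\rm eff}^\omega)$ time, where $d_{\rm eff}=\operatorname{tr}K(K+\sigma^2I)^{-1}$ and $\omega$ is the matrix multiplication exponent. Low-rank spectral approximations (Musco and Musco, 2017; Ahle et al., 2020) cost at least about $nd_{\rm eff}$, and $d_{\rm eff}$ can be proportional to $n$ at constant noise. The fast Gauss transform (Greengard and Strain, 1991) is exponential in $d$.

In high dimension, subquadratic products with $K$ are known for non-negative vectors (Backurs et al., 2021; Shah et al., 2025), and for matrices whose entries sum to $O(n)$ (Indyk et al., 2025). Those guarantees hold with high probability for each fixed input. The universal sparsifiers of Bhattacharjee et al. (2024) work for all inputs, but their operator-norm error $\varepsilon n$ is too large here. At very high precision, kernel ridge regression needs nearly quadratic time under the strong exponential time hypothesis (Backurs et al., 2017).

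### 2.4 Conventions

We count exact real operations, including evaluations of $\kappa$ and of elementary functions. Fix $\omega\in(2,3)$ such that $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations. One may take $\omega=2.372$ (Alman et al., 2025). A recent preprint (OpenAI, 2026) would allow any $\omega>9/4$, but we do not rely on it.

The notation $\tilde O$ hides fixed powers of $\log(n/\delta)$, where $\delta\in(0,1/2)$ is the failure probability. Constants may depend on $\kappa$ and $\omega$. We assume that $n$ exceeds a suitable constant, since otherwise (1) can be evaluated directly.

For matrices, $\|\cdot\|$ is the operator norm and $\circ$ is the entrywise product. We write

$$
A\approx_\varepsilon B\quad\text{if}\quad e^{-\varepsilon}B\preceq A\preceq e^{\varepsilon}B .
$$

This relation is preserved by sums, inverses and principal submatrices, and errors add when it is chained. If $\Gamma$ is positive semi-definite (PSD) with unit diagonal, the Schur product theorem gives

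$$
A+\mu I\approx_\varepsilon B+\mu I\quad\Longrightarrow\quad A\circ\Gamma+\mu I\approx_\varepsilon B\circ\Gamma+\mu I. \tag{3}
$$

A *seed* is a list of independent Gaussian variables and uniform signs whose distribution does not depend on the data.

## 3 Lower Bounds on the Log Marginal Likelihood

We state the main result and reduce it to a uniform approximation of the kernel matrix. That approximation is constructed in Section 4.

### 3.1 A Uniformly Valid Lower Bound

**Theorem 1.** *Let $\kappa$ be as in Section 2.1, $d\le n$, $\lambda\in[1/n,1]$ and $\varepsilon\in[n^{-1/2},1]$. There is a deterministic algorithm that takes a seed and $(X,y,\sigma_f,\sigma)$, and returns a number $L$ in*

$$
\tilde O\Big(d^{\,5\omega-3}\,\varepsilon^{-3\omega}\,\lambda^{-(\omega-1)/2}\;n^{(\omega+1)/2}\Big)
$$

*operations. With probability at least $1-\delta$ over the seed,*

$$
L\;\le\;\log p(y)\;\le\;L+\varepsilon\Big(n+y^\top(\sigma_f^2K+\sigma^2I)^{-1}y\Big)
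$$

*holds simultaneously for all $X\in(\mathbb R^d)^n$, all $y\in\mathbb R^n$, all $\sigma_f>0$ and all $\sigma^2\ge\lambda\sigma_f^2$.*

With $\omega=2.372$, the exponent of $n$ is $1.686$. The quadratic term has mean $n$ under the model, so the expected slack per observation is then at most $2\varepsilon$. The proof rests on the following result.

**Theorem 2.** *Let $\kappa$ be as in Section 2.1, $d\le n$, $\mu\in[1/n,n]$ and $\varepsilon\in[1/n,1]$. There is a deterministic algorithm that takes a seed and $X$, and builds a representation of a PSD matrix $\tilde K$. Building it, and multiplying it by a vector, each cost at most*

$$
w(\varepsilon,\mu)=\tilde O\Big(dn\big(d^5\varepsilon^{-3}\sqrt{n/\mu}\big)^{\omega-1}\Big).
$$

*With probability at least $1-\delta$ over the seed, $\tilde K+\mu I\approx_\varepsilon K+\mu I$ for all $X\in(\mathbb R^d)^n$ simultaneously.*

Both proofs use a reduction to product kernels on a finite set, which is proved in Appendix A.

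**Lemma 3.** *Let $d\le n$. The following objects exist and depend only on $n$, $d$ and $\kappa$:*

- *a finite set $\mathcal X$ with $\log|\mathcal X|=O(d\log n)$;*
- *maps $g_1,\dots,g_T$ from $\mathcal X$ to the unit sphere of $\mathbb R^q$, each computable in $O(q)$ operations, where $T=O(d\log n)$ and $q=O(\log n)$;*
- *probability weights $\pi_1,\dots,\pi_J$, where $J=O(\log^2n)$.*

*From any $X$ one can deterministically compute points $x_i^{(j)}\in\mathcal X$ in $\tilde O(nd)$ operations such that the matrix*

$$
\bar K_{ii'}=\sum_{j=1}^J\pi_j\prod_{t=1}^T\big\langle g_t(x_i^{(j)}),\,g_t(x_{i'}^{(j)})\big\rangle
$$

*satisfies $\|K-\bar K\|\le n^{-4}$.*

### 3.2 Bounds on the Quadratic Term

We need a deterministic solver whose cost is comparable to one product with $\tilde K$. We use recursive preconditioning, as in Spielman and Teng (2014), and recall the standard guarantee for Chebyshev iteration.

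**Proposition 4** (see Spielman and Teng, 2014, Section 5). *Let $H$ and $P$ be positive definite, with the spectrum of $PH$ in a known interval $[a,b]\subset(0,\infty)$. For $\xi\in(0,1]$, preconditioned Chebyshev iteration applies a symmetric matrix $R\approx_\xi H^{-1}$ to a vector using $O(\sqrt{b/a}\,\log(2/\xi))$ products with $H$ and $P$, and as many vector operations.*

**Lemma 5.** *Let $d\le n$, $\lambda\in[1/n,1]$ and $\xi\in[2/n,1]$. With probability at least $1-\delta$ over a seed, the following holds for all $X$ and all $\mu\ge\lambda$. A symmetric matrix $R(\mu)\approx_\xi(K+\mu I)^{-1}$ can be applied deterministically in $\tilde O(w(\xi,\lambda))$ operations.*

*Proof.* Let $\beta>1$ be a constant, fixed below. Put $\mu_j=\lambda\beta^j$, and let $j_*$ be the first index with $\mu_{j_*}\ge n$. Apply Theorem 2 at each of the $O(\log n)$ levels $j<j_*$. By a union bound, we may assume that

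$$
\tilde K_j+\mu_jI\approx_{\xi/2}K+\mu_jI
$$

for all $X$ and all $j<j_*$. A product with $\tilde K_j$ costs at most $w_0\beta^{-j(\omega-1)/2}$, where $w_0=\tilde O(w(\xi,\lambda))$.

We construct $R_j\approx_2(K+\mu_jI)^{-1}$ by downward induction. Since $\|K\|\le n$, we can take $R_{j_*}=I/\mu_{j_*}$. Given $R_{j+1}$, the spectrum of $R_{j+1}(\tilde K_j+\mu_jI)$ lies in $[e^{-3}/\beta,e^3]$. Proposition 4 gives $R_j\approx_1(\tilde K_j+\mu_jI)^{-1}$, which continues the induction.

For an absolute constant $c$, the cost $c_j$ of applying $R_j$ satisfies

$$
c_j\le c\sqrt\beta\,\big(w_0\beta^{-j(\omega-1)/2}+c_{j+1}\big),\qquad c_{j_*}=O(n).
$$

As $\omega>2$, we can choose $\beta$ with $c\sqrt\beta\le\frac12\beta^{(\omega-1)/2}$. The terms involving $w_0$ then form a geometric series. The base case contributes $O(n(\beta n/\lambda)^{(\omega-1)/2})$. Hence $c_j=O(w_0)$ for every $j$.

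Now let $\mu\ge\lambda$, so that $\tilde K_0+\mu I\approx_{\xi/2}K+\mu I$. Precondition $\tilde K_0+\mu I$ by $R_j$ if $\mu_j\le\mu<\mu_{j+1}$ with $j<j_*$, and by $I/\mu$ if $\mu\ge\mu_{j_*}$. The preconditioned spectrum lies in $[e^{-3},e^3\beta]$. Proposition 4 with accuracy $\xi/2$ gives $R(\mu)$. ∎

In particular, for every $y$ and every $\sigma^2\ge\lambda$,

$$
y^\top(K+\sigma^2I)^{-1}y\;\le\;e^{\xi}\,y^\top R(\sigma^2)y\;\le\;e^{2\xi}\,y^\top(K+\sigma^2I)^{-1}y. \tag{4}
$$

### 3.3 Bounds on the Log-Determinant Term

Define $F(\mu)=\mu\operatorname{tr}(K+\mu I)^{-1}$. This function is non-decreasing, takes values in $[0,n]$, and is the derivative of $\log|K+\mu I|$ with respect to $\log\mu$. We show that one set of probes estimates it for every dataset.

**Proposition 6** (Hanson–Wright; Rudelson and Vershynin, 2013). *If $z$ has independent uniform signs and $B$ is fixed, then for an absolute $c>0$ and all $a>0$,*

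$$
\Pr\big(|z^\top Bz-\operatorname{tr}B|>a\big)\le2\exp\big(-c\min\{a^2/\|B\|_F^2,\;a/\|B\|\}\big).
$$

**Lemma 7.** *Let $d\le n$ and $\xi\in[2/n,1]$. Draw independent sign vectors $z_1,\dots,z_s$, for a suitable $s=\tilde O(d/\xi^2)$. With probability at least $1-\delta$, for all $X$ and all $\mu\ge1/n$,*

$$
\Big|\frac\mu s\sum_{l=1}^sz_l^\top(K+\mu I)^{-1}z_l-F(\mu)\Big|\le\xi n .
$$

*Proof.* Write $\mu(K+\mu I)^{-1}=(I+tK)^{-1}$ with $t\in[0,n]$. Replace $K$ by $\bar K$, and round $t$ down to a multiple of $n^{-4}$. By the resolvent identity, the matrix changes by at most $2n^{-3}$ in norm. Its trace and the estimator each change by at most $2n^{-2}$, so the error changes by at most $\xi n/2$.

There are at most $|\mathcal X|^{nJ}(n^5+1)=\exp(O(nd\log^3n))$ rounded matrices, each of norm at most one. Apply Proposition 6 to the block diagonal matrix holding $s$ copies of one of them. Its estimation error exceeds $\xi n/2$ with probability at most $2\exp(-c\xi^2sn/4)$. A union bound completes the proof. ∎

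*Proof of Theorem 1.* Set

$$
h=\frac\varepsilon2,\qquad N=\Big\lceil\frac1h\log\frac1{h\lambda}\Big\rceil,\qquad \xi=\frac{\varepsilon}{6hN},\qquad \mu_j=\sigma^2e^{jh}.
$$

Then $\log2\le hN=O(\log n)$, so $2/n\le\xi\le\varepsilon/4$. Also $\mu_N\ge1/h$. We work on the events of Lemmas 5 and 7, each taken with failure probability $\delta/2$. These events depend only on the seed.

Inequality (2) with $Q=0$, which is the AM–GM inequality for the eigenvalues, gives

$$
n\log\mu_N\le\log|K+\mu_NI|\le n\log(1+\mu_N)\le n\log\mu_N+hn .
$$

Since $F$ is monotone with values in $[0,n]$, comparison of the left and right Riemann sums gives

$$
0\le\log|K+\mu_NI|-\log|K+\sigma^2I|-h\sum_{j=0}^{N-1}F(\mu_j)\le hn .
$$

Let $\hat F(\mu)=\frac\mu s\sum_lz_l^\top R(\mu)z_l$. The estimator in Lemma 7 lies in $[0,n]$, and $e^\xi-1\le2\xi$. Thus $|\hat F(\mu_j)-F(\mu_j)|\le3\xi n$. Define

$$
D=n\log(1+\mu_N)-h\sum_{j=0}^{N-1}\big(\hat F(\mu_j)-3\xi n\big).
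$$

Combining these estimates,

$$
0\le D-\log|K+\sigma^2I|\le2hn+6\xi nhN=2\varepsilon n. \tag{5}
$$

The algorithm returns

$$
L=-\tfrac n2\log2\pi-\tfrac12e^\xi\,y^\top R(\sigma^2)y-\tfrac12D .
$$

Both claimed inequalities follow from (1), (4) and (5), since $\frac12(e^{2\xi}-1)\le\varepsilon$. The algorithm uses Lemma 5 a total of $Ns+1=\tilde O(d\varepsilon^{-3})$ times, which gives the stated cost. ∎

### 3.4 Approximate Predictive Posterior

For prediction, apply Theorem 2 with $\mu=\lambda$ to the training and test inputs together. Put $C=K+\sigma^2I$ and $\tilde C=\tilde K+\sigma^2I$. Let $\mathcal N(m,\Sigma)$ and $\mathcal N(\tilde m,\tilde\Sigma)$ be the distributions of the noisy test targets given $y$ under these two covariances. Write $C_{ff}$ for the training block.

**Lemma 8.** *If $\tilde C\approx_\varepsilon C$ with $\varepsilon\le1$, then $\tilde\Sigma\approx_\varepsilon\Sigma$ and*

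$$
(\tilde m-m)^\top\Sigma^{-1}(\tilde m-m)\le25\varepsilon^2\,y^\top C_{ff}^{-1}y .
$$

*Proof.* The matrices $\Sigma^{-1}$ and $\tilde\Sigma^{-1}$ are the test blocks of $P=C^{-1}$ and $\tilde P=\tilde C^{-1}$. This gives the first claim.

Let $v=(y,m)$ and $\Delta=(0,\tilde m-m)$. The test blocks of $Pv$ and $\tilde P(v+\Delta)$ vanish. Writing $\|a\|_P^2=a^\top Pa$, we obtain

$$
e^{-\varepsilon}\|\Delta\|_P^2\le\Delta^\top\tilde P\Delta=\Delta^\top(P-\tilde P)v\le(e^\varepsilon-1)\|\Delta\|_P\|v\|_P .
$$

Finally, $\|v\|_P^2=y^\top C_{ff}^{-1}y$ and $e^\varepsilon(e^\varepsilon-1)\le5\varepsilon$. ∎

Computing $\tilde m$, or a product with $\tilde\Sigma$, takes one solve with $\tilde C_{ff}$. The proof of Lemma 5 applies to principal submatrices. It performs this solve at a cost that grows only logarithmically with the required precision.

### 3.5 Selecting Hyperparameters

Let $\Theta$ be any set of models. Each $\theta\in\Theta$ specifies a map from the raw inputs to $\mathbb R^d$, together with variances satisfying $\sigma^2\ge\lambda\sigma_f^2$. Suppose that $\Theta$ is closed under multiplying both variances by a common positive constant.

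**Corollary 9.** *On the event of Theorem 1, for every such $\Theta$ and every $y\ne0$, any $\hat\theta\in\Theta$ with $L(\hat\theta)\ge\sup_\Theta L-a$ satisfies*

$$
\log p(y;\hat\theta)\ge\sup_{\theta\in\Theta}\log p(y;\theta)-2\varepsilon n-a .
$$

*Proof.* Given $\theta$, choose the common scale of its variances to maximise the LML. The resulting $\theta'$ has quadratic term equal to $n$. Therefore

$$
\log p(y;\hat\theta)\ge L(\hat\theta)\ge L(\theta')-a\ge\log p(y;\theta)-2\varepsilon n-a.\qquad\blacksquare
$$

The number of hyperparameters does not enter this guarantee.

For comparison, take $d=1$ and $\sigma^2=1$. Place the inputs in coincident pairs, and let the distances between pairs tend to infinity. Each pair gives $K$ the eigenvalues $2$ and $0$, so $\log|K+I|\to\frac n2\log3$.

**CGLB is loose.** With $m$ inducing points, $\operatorname{tr}Q\le2m$ in the limit. The right side of (2) is then at least $n\log(2-2m/n)$. For $m\le n/20$, the slack in CGLB exceeds $0.04n$.

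**A few frozen probes can overestimate the LML.** Draw $s$ sign probes, and pair indices on which every probe takes opposite signs. Each of the $2^{s-1}$ pairs of opposite patterns has expected imbalance at most $\sqrt{n/2^{s-1}}$. So at most $\sqrt{2^sn}$ indices remain in expectation, and we place these in isolation. Each pair contributes $0$ to Hutchinson's estimate of $\log|K+I|$, instead of $\log3$. For fixed $s$, the LML is overestimated by $(\frac14\log3-o(1))n$ in expectation.

## 4 Approximating Every Kernel Matrix with One Seed

We now prove Theorem 2. We first choose inducing points deterministically and use them to decompose a product kernel. We then show that a single sketch preserves every term that can arise.

### 4.1 Choosing Inducing Points

The next lemma selects rows in adaptive rounds, in the spirit of Deshpande et al. (2006). Each round is derandomised by conditional expectations.

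**Lemma 10.** *Let $H\in\mathbb R^{n\times p}$ have rows $h_i$ of norm at most one. Let $\tau\in[2,2n]$ be an even integer, put $r=\lceil2n/\tau\rceil\lceil\log_2n\rceil$, and assume $r\le p\le n$. In $\tilde O(np^{\omega-1})$ operations one can deterministically select at most $r$ rows such that the projector $\Pi$ onto their orthogonal complement satisfies $\|H\Pi\|^2\le\tau$.*

*Proof.* Let $\Pi_m$ be the projector after $m$ rounds, with $\Pi_0=I$, and put $C_m=\Pi_mH^\top H\Pi_m$. In round $m$ we select at most $\lceil2n/\tau\rceil$ rows so that

$$
\operatorname{tr}C_m^{m+1}\le\tfrac\tau2\operatorname{tr}C_{m-1}^{m}. \tag{6}
$$

This suffices. Indeed $\operatorname{tr}C_0\le n$, so $\|C_m\|\le\frac\tau2n^{1/(m+1)}\le\tau$ at $m=\lceil\log_2n\rceil$.

*One round.* Write $C=C_{m-1}$, $f_i=\Pi_{m-1}h_i$ and $F_i=f_if_i^\top$, so that $C=\sum_iF_i$. On $p\times p$ matrices, use the semi-inner product $\langle E,E'\rangle_\star=\operatorname{tr}(E^\top C^{m-1}E')$. Then

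$$
\sum_i\|F_i\|_\star^2=\sum_i\|f_i\|^2f_i^\top C^{m-1}f_i\le\operatorname{tr}C^m .
$$

Split the indices into consecutive groups of size $\tau/2$, with the last possibly smaller. Start from $E=0$. For each group $G$ in turn, add $\sum_{j\in G}F_j-|G|F_i$ to $E$, choosing $i\in G$ to minimise the new value of $\|E\|_\star$. Select row $i$.

The increment has mean zero when $i$ is uniform on $G$. The best choice therefore increases $\|E\|_\star^2$ by at most $|G|\sum_{j\in G}\|F_j\|_\star^2$. At the end, $\|E\|_\star^2\le\frac\tau2\operatorname{tr}C^m$.

The projector $\Pi_m$ annihilates each selected $f_i$, so $E\Pi_m=C\Pi_m$. Take an orthonormal eigenbasis $(e_j)$ of $C_m=\Pi_mC\Pi_m$ on the range of $\Pi_m$. By Jensen's inequality,

$$
\operatorname{tr}C_m^{m+1}=\sum_j(e_j^\top Ce_j)^{m+1}\le\operatorname{tr}(\Pi_mC^{m+1}\Pi_m)=\|E\Pi_m\|_\star^2\le\|E\|_\star^2 .
$$

This proves (6).

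*Cost.* The choice in a group needs only $\|F_i\|_\star^2$ and $\langle F_i,E+\sum_{j\in G}F_j\rangle_\star$. If $\tau/2\ge p$, matrix multiplication gives these numbers in $O(\tau p^{\omega-1})$ operations per group.

Otherwise, process $\lfloor2p/\tau\rfloor$ groups at a time. For all indices in the batch, compute

$$
\langle F_i,E\rangle_\star=f_i^\top C^{m-1}Ef_i,\qquad\langle F_i,F_j\rangle_\star=(f_i^\top C^{m-1}f_j)(f_i^\top f_j)
$$

in $O(p^\omega)$ operations. The choices in the batch can then be made in order in $O(p^2)$ operations, after which $E$ is updated by one matrix product.

The projectors come from recursive Gram–Schmidt: orthonormalise half of the vectors, project them out of the other half, and recurse, discarding zero vectors. This costs $O(p^\omega)$. Each round therefore costs $\tilde O(np^{\omega-1})$. ∎

### 4.2 Decomposing a Product Kernel

Fix $x_1,\dots,x_n\in\mathcal X$, take $\tau$ and $r$ as in Lemma 10, and let $p=qr\le n$. Let $G_t$ be the Gram matrix of $g_t$ on these points. Put $B_t=G_{t+1}\circ\dots\circ G_T$, with $B_T$ the all-ones matrix. Our target is $B_0$.

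Let $a_0(x)$ be the first coordinate vector of $\mathbb R^r$. For $t=1,\dots,T$, define

$$
h_t(x)=a_{t-1}(x)\otimes g_t(x)\in\mathbb R^p .
$$

Apply Lemma 10 to the vectors $h_t(x_i)$. This gives a list $\mathcal Z_t$ of at most $r$ inducing points. Let $V_t\in\mathbb R^{p\times r}$ hold the Gram–Schmidt basis of $(h_t(z))_{z\in\mathcal Z_t}$, padded with zero columns. Set

$$
a_t(x)=V_t^\top h_t(x),\qquad u_t(x)=h_t(x)-V_ta_t(x).
$$

By induction, all these vectors have norm at most one.

Let $Q_t$ and $A_t$ be the Gram matrices of $a_t$ and $u_t$ on the data. Orthogonality gives $Q_{t-1}\circ G_t=Q_t+A_t$. Multiplying entrywise by $B_t$ and summing over $t$, we obtain

$$
B_0=Q_T+\sum_{t=1}^TA_t\circ B_t,\qquad\|A_t\|\le\tau. \tag{7}
$$

The function $u_t:\mathcal X\to\mathbb R^p$ is determined by the lists $\mathcal Z_1,\dots,\mathcal Z_t$. It therefore belongs to a family $\mathcal U$ that does not depend on the data, with

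$$
|\mathcal U|\le T(|\mathcal X|+1)^{Tr}. \tag{8}
$$

This is why we use inducing points. They make $\log|\mathcal U|$ linear in $r$, whereas a general subspace would need order $r^2$ parameters.

### 4.3 A Uniform Sketching Lemma

We recall two consequences of Gaussian concentration.

**Proposition 11.** *Let $S\in\mathbb R^{M\times qM}$ have independent $\mathcal N(0,1/M)$ entries. Then $\|S\|\le2+\sqrt q$ with probability at least $1-e^{-M/2}$. For a fixed matrix $\Xi$ with $qM$ columns and any $a\ge1$,*

$$
\Pr\Big(\big|\|\Xi S^\top\|_F-\|\Xi\|_F\big|>\|\Xi\|\sqrt{8a/M}\Big)\le2e^{-a}.
$$

The first statement is from Davidson and Szarek (2001, Theorem II.13). For the second, $\|\Xi S^\top\|_F$ is a Lipschitz function of standard Gaussians with constant $\|\Xi\|/\sqrt M$. By the Poincaré inequality, its mean is within that constant of $\|\Xi\|_F$. Concentration for Lipschitz functions gives the claim (Boucheron et al., 2013, Theorems 3.20 and 5.6).

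The next lemma is the central step. Its covering argument uses Maurey's empirical method (Pisier, 1981), as do proofs of restricted isometry (Rudelson and Vershynin, 2008; Krahmer et al., 2014).

**Lemma 12.** *Let $\mathcal X$ be finite, let $\phi:\mathcal X\to\mathbb R^{qM}$ satisfy $\|\phi(x)\|\le2$, and let $\mathcal U$ be a finite family of maps $\mathcal X\to\mathbb R^p$. Fix $\tau,\mu>0$ and $\gamma\in(0,1]$, and put*

$$
\rho=\frac{\gamma\sqrt\mu}{8(4+\sqrt q)\sqrt{1+\log_2p}},
$$

$$
\Lambda=\log|\mathcal U|+p\log\Big(1+\frac{8\sqrt{p\tau}}\rho\Big)+\Big(1+\frac{16\tau}{\rho^2}\Big)\log(2|\mathcal X|+1).
$$

*Suppose $M\ge10^4\gamma^{-2}(\Lambda+\log(4p/\delta))$, and draw $S$ as in Proposition 11. With probability at least $1-\delta$, the following holds for all $x_1,\dots,x_n\in\mathcal X$ and all $u\in\mathcal U$. If $U$ and $\Phi$ have rows $u(x_i)$ and $\phi(x_i)$, and $\|U\|^2\le\tau$, then*

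$$
(UU^\top)\circ(\Phi S^\top S\Phi^\top)+\mu I\;\approx_\gamma\;(UU^\top)\circ(\Phi\Phi^\top)+\mu I .
$$

*Proof.* For a unit vector $v$, define

$$
\Psi=\sum_iv_i\,u(x_i)\phi(x_i)^\top .
$$

The two quadratic forms at $v$ are $\|\Psi S^\top\|_F^2+\mu$ and $\|\Psi\|_F^2+\mu$. Call $\Psi$ *admissible* if it arises in this way with $\|U\|^2\le\tau$. If $\alpha\in\mathbb R^{p\times k}$ has orthonormal columns, Cauchy–Schwarz gives

$$
\sum_i|v_i|\,\|\alpha^\top u(x_i)\|\,\|\phi(x_i)\|\le2\|U\alpha\|_F\le2\sqrt{k\tau}. \tag{9}
$$

Taking $k=1$ shows that $\|\Psi\|\le2\sqrt\tau$.

*Step 1: a cover for each rank.* For each $k\le p$ we construct a set $\mathcal N_k$, independent of $S$, with $|\mathcal N_k|\le e^{k\Lambda}$. Every $\alpha^\top\Psi$, with $\Psi$ admissible and $\alpha$ as above, will lie within Frobenius distance $\rho$ of $\mathcal N_k$.

By a volume comparison, the set of such $\alpha$ contains a Frobenius net of radius $\rho/(4\sqrt\tau)$ and size at most $(1+8\sqrt{k\tau}/\rho)^{pk}$. Replacing $\alpha$ by a nearest net point $\alpha'$ changes $\alpha^\top\Psi$ by at most $\rho/2$.

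Fix $u$ and $\alpha'$. Rescale each non-zero matrix $\pm\alpha'^\top u(x)\phi(x)^\top$, for $x\in\mathcal X$, to Frobenius norm $2\sqrt{k\tau}$. Together with zero, this gives at most $2|\mathcal X|+1$ matrices. By (9), their convex hull contains $\alpha'^\top\Psi$.

Draw $m$ of these matrices independently, using the convex weights. Their average has expected squared error at most $4k\tau/m$. For $m=\lceil16k\tau/\rho^2\rceil$, some such average is therefore within $\rho/2$ of $\alpha'^\top\Psi$. Let $\mathcal N_k$ contain all these averages, over all $u$ and $\alpha'$. Counting the choices gives $\log|\mathcal N_k|\le k\Lambda$.

*Step 2: the good event.* Let $\mathcal T$ consist of the numbers $2^j\rho/\sqrt p$, for $j=0,1,\dots$, up to the first that is at least $2\sqrt\tau$. Then $|\mathcal T|\le e^\Lambda$. For $\Xi\in\mathcal N_k$ and $t\in\mathcal T$, let $\Xi_t$ be the Frobenius projection of $\Xi$ onto the convex set of matrices with operator norm at most $t$.

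Apply Proposition 11 to each $\Xi_t$ with $a=2k\Lambda+\log(4p/\delta)$. By a union bound, with probability at least $1-\delta$ we have $\|S\|\le2+\sqrt q$ and

$$
\big|\|\Xi_tS^\top\|_F-\|\Xi_t\|_F\big|\le\frac\gamma{24}\,t\sqrt k\qquad\text{for all }k\le p,\ \Xi\in\mathcal N_k,\ t\in\mathcal T. \tag{10}
$$

The rest of the proof is deterministic.

*Step 3: blocks of singular values.* Let $\Psi$ be admissible, with singular values $s_1\ge\dots\ge s_p\ge0$ and a corresponding orthonormal basis of left singular vectors. Let $\alpha_\ell$ hold the vectors with indices in $[2^\ell,2^{\ell+1})$, and let $k_\ell\le2^\ell$ be their number. Put $\Psi_\ell=\alpha_\ell^\top\Psi$. There are at most $1+\log_2p$ blocks, and

$$
\|\Psi\|_F^2=\sum_\ell\|\Psi_\ell\|_F^2,\qquad\|\Psi S^\top\|_F^2=\sum_\ell\|\Psi_\ell S^\top\|_F^2 .
$$

Since the singular values decrease,

$$
\sum_\ell k_\ell\|\Psi_\ell\|^2\le\sum_\ell2^\ell s_{2^\ell}^2\le2\|\Psi\|_F^2. \tag{11}
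$$

For block $\ell$, choose $\Xi\in\mathcal N_{k_\ell}$ within $\rho$ of $\Psi_\ell$. Let $t$ be the least element of $\mathcal T$ with $t\ge\|\Psi_\ell\|$, so that $t\le2\|\Psi_\ell\|+\rho/\sqrt p$. Projection onto a convex set does not increase the distance to a point of that set. Hence $\|\Xi_t-\Psi_\ell\|_F\le\rho$. Using (10) and the bound on $\|S\|$,

$$
\big|\|\Psi_\ell S^\top\|_F-\|\Psi_\ell\|_F\big|\le\frac\gamma{12}\sqrt{k_\ell}\,\|\Psi_\ell\|+(4+\sqrt q)\rho .
$$

Take the Euclidean norm over $\ell$, and use (11) and the definition of $\rho$. This gives

$$
\big|\|\Psi S^\top\|_F-\|\Psi\|_F\big|\le\frac\gamma8\big(\|\Psi\|_F+\sqrt\mu\big)\le\frac\gamma4\sqrt{\|\Psi\|_F^2+\mu}.
$$

The map $t\mapsto\sqrt{t^2+\mu}$ is 1-Lipschitz. The ratio of the two quadratic forms therefore lies in $[(1-\gamma/4)^2,(1+\gamma/4)^2]\subset[e^{-\gamma},e^\gamma]$. ∎

### 4.4 Assembling the Approximation

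The sweep in Section 4.2 resembles tensor-train compression (Oseledets, 2011). We combine it with a recursive sketch of tensor products, as in Ahle et al. (2020). Evaluating sums of tensor features by fast matrix multiplication is an idea used by Valiant (2015).

*Proof of Theorem 2.* Set

$$
\gamma=\frac\varepsilon{2T},\qquad\tau=2\Big\lceil\frac{\varepsilon\sqrt{n\mu}}d\Big\rceil,\qquad M=\Big\lceil d^5\varepsilon^{-3}\sqrt{n/\mu}\,\log^c(n/\delta)\Big\rceil,
$$

where $c$ is a sufficiently large constant. Define $r$ and $p$ as in Section 4.2.

If $M\ge n$, take $\tilde K=K$. Its cost $O(dn^2)$ is within the stated bound. Otherwise $\varepsilon\sqrt{n\mu}/d\ge1$, and hence

$$
\tau\le4\varepsilon\sqrt{n\mu}/d,\qquad p=\tilde O\big(d\varepsilon^{-1}\sqrt{n/\mu}\big).
$$

We will use Lemma 12 with regularisation $\mu/T$, failure probability $\delta/(2T)$, and the family in (8). For these values, each term of $\Lambda$ is $\tilde O(d^3\varepsilon^{-1}\sqrt{n/\mu})$, and $\gamma^{-2}=\tilde O(d^2\varepsilon^{-2})$. So $M$ meets the condition of the lemma, and $p\le M<n$.

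*Construction.* The seed consists of independent matrices $S_1,\dots,S_T$ as in Proposition 11. Let $b_T(x)$ be the first coordinate vector of $\mathbb R^M$. For $t=T,\dots,1$, define

$$
\phi_t(x)=g_t(x)\otimes b_t(x),\qquad b_{t-1}(x)=S_t\phi_t(x).
$$

These functions on $\mathcal X$ do not depend on the data. Let $\tilde B_t$ be the Gram matrix of $b_t$ on the data. We approximate (7) by the PSD matrix

$$
\hat B=Q_T+\sum_{t=1}^TA_t\circ\tilde B_t .
$$

*The good event.* Reveal the matrices in the order $S_T,\dots,S_1$. The map $\phi_t$ is fixed before $S_t$ is revealed. Suppose that $\|\phi_t(x)\|\le2$ on $\mathcal X$. Then the conclusion of Lemma 12 holds for $S_t$ and $\phi_t$, except with conditional probability $\delta/(2T)$.

By Proposition 11 and a union bound over $\mathcal X$, we also have $\|S_t\phi_t(x)\|\le(1+\gamma)\|\phi_t(x)\|$ for all $x$, except with conditional probability $\delta/(2T)$. Since $(1+\gamma)^T\le2$, the norm hypothesis persists. All $T$ steps therefore succeed with probability at least $1-\delta$. This event depends only on the seed.

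*Accuracy.* Fix any data and any $t$. For $t\le j\le T$, put

$$
P_j=A_t\circ G_{t+1}\circ\dots\circ G_j\circ\tilde B_j .
$$

Then $P_t=A_t\circ\tilde B_t$ and $P_T=A_t\circ B_t$. We have $u_t\in\mathcal U$ and $\|A_t\|\le\tau$. For $j>t$, Lemma 12 applied to $S_j$ therefore gives

$$
A_t\circ\tilde B_{j-1}+\tfrac\mu TI\;\approx_\gamma\;A_t\circ G_j\circ\tilde B_j+\tfrac\mu TI .
$$

Apply (3) with $\Gamma=G_{t+1}\circ\dots\circ G_{j-1}$ to obtain $P_{j-1}+\frac\mu TI\approx_\gamma P_j+\frac\mu TI$. Chain these relations over $j$, sum over $t$, and add $Q_T$. By (7),

$$
\hat B+\mu I\approx_{\varepsilon/2}B_0+\mu I .
$$

Carry out this construction for each of the $J$ components in Lemma 3, using the same seed. Let $\tilde K$ be their average with weights $\pi_j$. Then $\tilde K+\mu I\approx_{\varepsilon/2}\bar K+\mu I$. Since $\|K-\bar K\|\le n^{-4}\le\varepsilon\mu/4$, we also have $\bar K+\mu I\approx_{\varepsilon/2}K+\mu I$. This proves the approximation guarantee.

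*Cost.* Each step of either sweep costs $\tilde O(nM^{\omega-1})$. To multiply by $A_t\circ\tilde B_t$, use

$$
\big((A_t\circ\tilde B_t)v\big)_i=u_t(x_i)^\top\Big(\sum_jv_j\,u_t(x_j)b_t(x_j)^\top\Big)b_t(x_i).
$$

Processing the points in batches of $M$, both the inner sum and all $n$ outputs cost $O(nM^{\omega-1})$. A product with $Q_T$ costs $O(nr)$. There are $JT=\tilde O(d)$ terms, which gives $w(\varepsilon,\mu)$. ∎

## 5 Conclusion

For squared exponential, Matérn and rational quadratic kernels above a noise floor, one seed gives, with high probability, a deterministic lower bound on the LML that is valid for every dataset. The bound is accurate per observation, whatever the spectrum of the kernel matrix. When the dimension, inverse accuracy and signal-to-noise ratio are $n^{o(1)}$, it is asymptotically cheaper than the single dense matrix-vector product that CGLB requires. It remains open to construct a good seed explicitly, to make the bound smooth in the hyperparameters, and to reduce the dependence on $d$ and $\varepsilon$.

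## Appendix A: Reduction to Product Kernels

*Proof of Lemma 3.* Put $\eta=n^{-8}$ and $b=\sqrt{2\log(1/\eta)}$. We begin with the squared exponential kernel in one dimension.

**A finite grid.** Sort the points and shorten every gap larger than $b$ to length $b$. A distance that changes is at least $b$ both before and after, so its kernel value changes by at most $\eta$. Shift the smallest point to zero and round to multiples of $\eta$. This adds error at most $\eta$. The points now lie on a fixed grid in $[0,nb]$ with $\mathrm{poly}(n)$ elements.

**One scale.** Let $h=\pi/(2b)$. Take probabilities $p_l\propto e^{-l^2h^2/2}$ on the integers $|l|\le\lceil2b/h\rceil$, and put $\chi(t)=\sum_lp_l\cos(lht)$. Poisson summation gives

$$
\frac h{\sqrt{2\pi}}\sum_{l\in\mathbb Z}e^{-l^2h^2/2}\cos(lht)=\sum_{m\in\mathbb Z}e^{-(t-4bm)^2/2}.
$$

For $|t|\le2b$, the terms with $m\ne0$ sum to $O(e^{-2b^2})$. The omitted values of $l$ contribute the same order, by the Gaussian tail bound. The case $t=0$ controls the normalisation. Thus

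$$
|\chi(t)-e^{-t^2/2}|=O(\eta)\quad\text{for }|t|\le2b,\qquad|\chi(t)|\le1\quad\text{for all }t .
$$

For any $s$, the value $\chi(s(x-x'))$ is the inner product at $x$ and $x'$ of the unit vectors

$$
\big(\sqrt{p_l}\cos(lhsx),\ \sqrt{p_l}\sin(lhsx)\big)_l .
$$

Their dimension is $q=O(b^2)=O(\log n)$.

**All scales.** Take $s_j=s_02^{-j}$ for $0\le j\le\lceil\log_2n\rceil$, with $\sum_js_j^2=1$. Let $|t|\le nb$.

If $s_0|t|\le2b$, every factor of $\prod_j\chi(s_jt)$ is accurate. The product then differs from $e^{-t^2/2}$ by $O(\eta\log n)$.

Otherwise, some $j$ satisfies $b<s_j|t|\le2b$. That factor is $O(\eta)$, and so are the product and $e^{-t^2/2}$.

Apply this construction to each coordinate, and let $\mathcal X$ be the product of the $d$ grids. All factors have modulus at most one, so the errors add. We obtain $T=O(d\log n)$ factors and entrywise error $O(d\eta\log n)$.

**Scale mixtures.** Matérn and rational quadratic functions with shape parameter $\nu>0$ have the form

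$$
\kappa(t)=\frac1{\Gamma(\nu)}\int_{\mathbb R}\exp\big(\nu u-e^u-c_\nu t^2e^{\mp u}\big)\,du,\qquad c_\nu>0,
$$

with the upper sign for Matérn. On the strip $|\operatorname{Im}u|\le\pi/3$, the integrand is analytic and has modulus at most $\exp(\nu\operatorname{Re}u-\frac12e^{\operatorname{Re}u})$, uniformly in $t$.

We use Theorem 5.1 of Trefethen and Weideman (2014). Suppose a function is analytic on $|\operatorname{Im}u|<a$, decays uniformly there, and has absolute integral at most $B$ on each horizontal line. Then the trapezoidal rule with step $h'$ has error at most $2B/(e^{2\pi a/h'}-1)$.

Here $B=2^\nu$ after division by $\Gamma(\nu)$. A step of order $1/\log n$ therefore gives error $O(\eta)$ uniformly in $t$. Truncating to $|u|=O(\log n)$ adds error $O(\eta)$. Since $\kappa(0)=1$, normalising the weights adds a further $O(\eta)$.

This approximates $\kappa$ by a fixed convex combination of $J=O(\log^2n)$ squared exponential functions. Treat each of them as above, after rescaling the inputs. As $d\le n$, the total entrywise error is at most $n^{-5}$ for large $n$. Hence $\|K-\bar K\|\le n^{-4}$. ∎

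## References

Adleman, L. (1978). Two theorems on random polynomial time. *FOCS*.

Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P. and Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. *SODA*.

Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z. and Zhou, R. (2025). More asymmetry yields faster matrix multiplication. *SODA*.

Artemev, A., Burt, D. R. and van der Wilk, M. (2021). Tighter bounds on the log marginal likelihood of Gaussian process regression using conjugate gradients. arXiv:2102.08314.

Backurs, A., Indyk, P., Musco, C. and Wagner, T. (2021). Faster kernel matrix algebra via density estimation. arXiv:2102.08341.

Backurs, A., Indyk, P. and Schmidt, L. (2017). On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. *NeurIPS*.

Bhattacharjee, R., Dexter, G., Musco, C., Ray, A., Sachdeva, S. and Woodruff, D. P. (2024). Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. *ITCS*.

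Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Burt, D. R., Rasmussen, C. E. and van der Wilk, M. (2020). Convergence of sparse variational inference in Gaussian processes regression. *JMLR*.

Buser, E., Chung, J., Díaz, H. and Saibaba, A. K. (2026). A majorization-minimization with Monte Carlo approach for hyperparameter estimation. arXiv:2605.13620.

Cortinovis, A. and Toni, D. (2026). Detecting when one probe vector is enough for preconditioned log-determinant approximation. arXiv:2601.05778.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

Dereziński, M., Musco, C. and Yang, J. (2025). Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*; arXiv:2405.05865.

Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*.

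Gardner, J. R., Pleiss, G., Bindel, D., Weinberger, K. Q. and Wilson, A. G. (2018). GPyTorch: blackbox matrix-matrix Gaussian process inference with GPU acceleration. *NeurIPS*.

Greengard, L. and Strain, J. (1991). The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*

Hutchinson, M. F. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Stat. Simul. Comput.*

Indyk, P., Kapralov, M., Sheth, K. and Wagner, T. (2025). Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. arXiv:2507.23539.

Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*

Musco, C. and Musco, C. (2017). Recursive sampling for the Nyström method. *NeurIPS*.

OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

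Oseledets, I. V. (2011). Tensor-train decomposition. *SIAM J. Sci. Comput.*

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*

Shah, R., Silwal, S. and Xu, H. (2025). Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540.

Spielman, D. A. and Teng, S.-H. (2014). Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*

Titsias, M. K. (2009). Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*.

Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. *SIAM Review*.

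Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*.

Wenger, J., Pleiss, G., Hennig, P., Cunningham, J. P. and Gardner, J. R. (2022). Preconditioning for scalable Gaussian process hyperparameter optimization. *ICML*.

Wilson, A. G., Hu, Z., Salakhutdinov, R. and Xing, E. P. (2016). Deep kernel learning. *AISTATS*.
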